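# On the Consistency of Simulated Annealing for Ordering a Random Clone Library

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordering clones by minimum total linking distance is known to be consistent. That result concerns the exact minimizer, whereas maps are computed by local search. We ask whether the computed map is consistent. The setting is a random library of $n$ clones of equal length, fingerprinted without error by $m$ Poisson probes, with coverage $c$ between $(1+\varepsilon)\log n$ and $n^{1/100}$. We prove that if $m/(nc)\to\infty$, then simulated annealing with block reversals recovers the true order from every starting order, in polynomially many steps, with probability tending to one. No method succeeds with $m=O(nc)$. We then show that the criterion has false local minima however many probes are added. At the best fixed temperature, the expected time from the worst starting order is polynomial only when $m$ reaches $(nc)^2$, up to logarithmic factors. For $c=n^{o(1)}$ and $m=n^\alpha$ with $1<\alpha<2$, this time is $\exp(n^{(2-\alpha)/4+o(1)})$.

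---

A clone library can be ordered by giving each clone a binary call number, which records its hybridization to a panel of probes, and arranging the clones so that neighboring call numbers differ as little as possible. Cuticchia et al. (1992) minimized this total linking distance by simulated annealing, and Alizadeh et al. (1995) also studied the criterion. Xiong et al. (1996) proved that, for a fixed staircase of clones, its minimizer converges to the true order as probes are added. Dyer et al. (1995) determined how many probes are needed to recover the order of a growing random library.

Xiong et al. (1996) deliberately separate the justification of the criterion from the search for its minimum. Minimizing the criterion is NP-hard in general (Ernvall et al. 1985), however, and a laboratory receives whatever ordering the search returns. Is *that* ordering consistent when the search has only polynomial time, and does it need more probes than the best possible method?

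The general convergence theorem for annealing (Hajek 1988) gives no polynomial bound. Such bounds are known for planted bisections (Jerrum and Sorkin 1998) and approximate spanning trees (Doerr et al. 2022), and for related searches on points in or near convex position (Sutton and Neumann 2012). Wegener (2005) and Meer (2007) constructed spanning tree and traveling salesman instances on which cooling outperforms every fixed temperature. Chen et al. (2023) review this literature. We know of no running time analysis for instances generated by a mapping experiment.

Our objective is to give one for the error-free Poisson model. The EXAMPLE shows how a search can be trapped. The assumptions are set out under MODEL, and the findings are described informally under CONSISTENCY. Tools for uncrossing links and bounding hitting times are developed under METHODS. Three theorems are proved under RESULTS, and their limits are taken up in the DISCUSSION.

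## EXAMPLE

Consider four clones and eight probes, with 1 denoting hybridization.

```
clone 1   1 1 1 . . . . .
clone 2   . 1 1 1 1 . . .
clone 3   . . . 1 1 1 1 .
clone 4   . . . . . 1 1 1
```

The true order 1234 has total linking distance $3+4+3=10$. The order 3412 breaks the chromosome in the middle and joins its two ends, and has distance 12. Reversing a proper block of 3412 gives 4312, 3421, 1432, 3214 or 3142, with distances 13, 13, 13, 13 and 20. A search that accepts only improvements therefore stops at 3412, although the data are flawless. We shall see that a large random library nearly always has a trap of this shape.

## MODEL

The insert length is the unit of distance, and the length of a probe is neglected. The numbers $\lambda,\varepsilon>0$ are fixed and $n\to\infty$. The letters $\kappa$ and $C$ denote positive constants that depend only on $\lambda$ and $\varepsilon$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one over the library and the probes.

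**Assumption 1:** The clones are the intervals $[x_i,x_i+1]$, where $x_1<\dots<x_n$ are the order statistics of $n$ independent uniform points in $[0,N]$.

The experimenter knows the clones only by randomly assigned ID numbers. We call $g_i=x_{i+1}-x_i$ the $i$th *gap*.

**Assumption 2:** The hybridization sites of the $m$ probes form independent Poisson processes of intensity $\lambda$, independent of the library. A probe hybridizes to a clone exactly when the clone contains one of its sites.

**Assumption 3:** The coverage $c=n/N$ satisfies $(1+\varepsilon)\log n\le c\le n^{1/100}$.

The lower bound supplies the staircase required by Xiong et al. (1996). The upper bound is technical.

Let $D(i,k)$ be the number of probes on which clones $i$ and $k$ differ. Given the library, $D(i,k)$ is binomial with mean $m\,d(i,k)$, where

$$d(i,k)=f(|x_i-x_k|),\qquad f(t)=2e^{-\lambda}\bigl(1-e^{-\lambda\min(t,1)}\bigr).\tag{1}$$

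Note that $\kappa\le f'<1$ on $(0,1)$. The total linking distance $D(\sigma)$ of an ordering $\sigma$ is the sum of $D(i,k)$ over its *links*, that is, its pairs of neighbors. Define $d(\sigma)$ likewise. An ordering is identified with its mirror image, and $\sigma^0$ is the true order.

**The search:** A *Metropolis step* at temperature $T$ chooses one of the $\binom n2$ blocks of two or more consecutive positions uniformly at random. If reversing the block changes $D$ by $\Delta$, the reversal is made with probability $\min(1,e^{-\Delta/T})$. At $T=0$ it is made when $\Delta\le0$. By *annealing* we mean $n^{25}$ steps at each of the temperatures

$$T=2^{-k}m,\qquad k=0,1,\dots,\lfloor\tfrac52\log_2n\rfloor.\tag{2}$$

**Identifiability:** No method finds $\sigma^0$ with probability tending to one if $m\le Anc$ for a constant $A$. This obstruction is known (see Dyer et al. 1995), and the argument is short. The smallest gap is below $1/(nc)$ with probability tending to $1-e^{-1}$. Its two clones then have identical call numbers with probability at least $e^{-A}-o(1)$. Exchanging their ID numbers changes the correct answer but not the data. We therefore make the weakest assumption under which consistency is possible.

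**Assumption 4:** $m/(nc)\to\infty$.

**Typical libraries:** Put

$$\theta=\frac{\varepsilon}{2+2\varepsilon},\qquad\gamma=n^{-0.22},\qquad\Gamma=4^9\gamma,\qquad\beta=\frac{0.9\log n}{c}.$$

A gap is *small* if it is less than $\Gamma$. An index $a\in[n/3,2n/3]$ is *wide* if $g_a\ge\beta$.

**Lemma 1 (the library):** *W.h.p. the following hold.*

*(a) The left ends of any 15 consecutive clones lie within $1-\theta$ of one another.*

*(b) No interval of length 10 contains more than $100c$ left ends.*

*(c) No interval of length 10 contains $x_i$ for five small gaps $g_i$. Neither $g_1$ nor $g_{n-1}$ is small.*

*(d) There are at least $n^{0.09}$ wide indices. For each wide $a$, the gaps $g_{a\pm1}$ are not small, and $g_i<\beta-3\Gamma$ whenever $0<|i-a|\le100c$.*

**Proof:** Any $k$ distinct gaps have joint density at most $c^k$, and for $i\ne j$ and $s,t\ge0$,

$$P[g_i\ge s,\ g_j\ge t]=\bigl(1-(s+t)/N\bigr)_+^n.\tag{3}$$

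Hence the events $g_i\ge s$ are negatively correlated in pairs, as are their complements. We also use Chernoff's bound $P[Z\ge t]\le2^{-t}$ for binomial $Z$ and $t\ge6E[Z]$.

A sum of 14 gaps exceeds $1-\theta$ with probability
$$P[\mathrm{Bin}(n,(1-\theta)/N)\le13]\le Cc^{13}e^{-(1-\theta)c}=o(1/n),$$
which gives (a). Chernoff's bound for the intervals $[k,k+11]$ with integer $k$ gives (b).

The expected number of sets of five small gaps with indices within $100c$ of one another is at most $n(100c)^4(c\Gamma)^5\le Cn^{-0.01}$. Together with (b) and $c\Gamma\to0$, this gives (c).

By (3), $P[g_a\ge\beta]\sim n^{-0.9}$, so Chebyshev's inequality gives the count in (d). The expected number of violations of the rest of (d) is at most $Cn^{0.1}c\Gamma+Cn^{-0.8}c\to0$. ∎

We group nearly coincident clones into *clusters*. Begin with single clones. As long as two adjacent clusters $A,B$ are separated by a gap less than $\gamma+\operatorname{diam}A+\operatorname{diam}B$, merge them. Diameters refer to left ends.

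By induction, $\operatorname{diam}A+\gamma/3\le4^{|A|-1}\gamma/3$. The first cluster with more than five clones would have at most ten, and hence diameter below $\Gamma$, contrary to Lemma 1(c). So every cluster has at most five clones and diameter below $\Gamma$. Clones 1 and $n$ are clusters by themselves, and adjacent clusters satisfy

$$\operatorname{gap}(A,B)\ge\gamma+\operatorname{diam}A+\operatorname{diam}B.\tag{4}$$

Let $G$ be the set of orderings obtained from $\sigma^0$ by permuting clones within clusters.

Let $S_i$ count the probes with a site in $[x_i,x_{i+1})$ and none in $[x_{i+1},x_{i+1}+2]$. Put $\eta=2\sqrt{m\log n}$, and note that $\eta=o(m\gamma^2)$.

**Lemma 2 (the fingerprints):** *For $y>0$,*

$$E\,\#\{i:g_i\le1,\ S_i<y\}\le Cnc\,(y+1)/m.\tag{5}$$

*W.h.p., $S_i\ge m/n^2$ for all $i$, and $|D(i,k)-m\,d(i,k)|\le\eta$ for all $i,k$.*

**Proof:** Given $g_i\le1$, the count $S_i$ is binomial with success probability at least $\kappa g_i$. The density of $g_i$ is at most $c$, and $\int_0^1P[\mathrm{Bin}(m,p)=k]\,dp=1/(m+1)$ for $0\le k\le m$. This proves (5). With $y=m/n^2$ the right side tends to zero, and all gaps are below 1 by Lemma 1(a). The last assertion follows from Hoeffding's inequality. ∎

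From now on we take $n$ large and assume the conclusions of Lemmas 1 and 2.

## CONSISTENCY

Under Assumptions 1–4, three statements hold w.h.p. Annealing ends at the true order from every start, apart from a vanishing failure probability (Theorem 1). There is a trap of depth at least $\sqrt m$ in which the two ends of the chromosome are joined (Theorem 2). At the best fixed temperature, the expected time from the worst start is exponential in

$$\Lambda=\bigl((nc)^2/m\bigr)^{1/4},\tag{6}$$

up to a polynomial factor and logarithms in the exponent (Theorem 3).

The reason is a conflict between two scales. Nonoverlapping clones all have the same expected distance, so the choice among false joins is decided by sampling fluctuations of size $\sqrt m$. Undoing such a join can take time $\exp(\sqrt m/T)$. On the other hand, about $ncT/m$ pairs of adjacent clones differ on fewer than $T$ probes. These pairs keep changing places, and the wait until all are correct at once is exponential in their number. The two exponents balance at $\Lambda$. Cooling deals with the two scales in turn.

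The main work is to show that there is no deeper obstacle. From every ordering outside $G$, a bounded number of reversals lowers the *expected* criterion substantially without ever raising it.

## METHODS

**Tours:** Add a dummy clone 0 with $x_0=x_1-10$, and set $D(0,i)=m\,d(0,i)=mf(1)$. Joining both ends of an ordering to clone 0 turns it into a *tour* and adds a constant to the criterion. Orient the tour. A reversal then replaces two disjoint links $u\to v$ and $u'\to v'$ by $uu'$ and $vv'$, and every such replacement is a reversal.

Place $0,1,\dots,n$ in order on a circle. A link between neighbors on the circle is a *side*, and any other link is a *chord*. Two links *cross* if their four ends are distinct and alternate around the circle. The reversal that removes two crossing links is an *uncrossing*. For a set $J$ of clones, $\operatorname{cut}_J(\sigma)$ is the number of links with exactly one end in $J$.

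The following facts are classical. They apply to tours of any finite set of points on a circle.

**Lemma 3 (uncrossing):** *Every chord of a tour is crossed by another link. An uncrossing does not increase $\operatorname{cut}_J$ for any set $J$ of consecutive points. A sequence of uncrossings never repeats a tour.*

**Proof:** Deleting the two ends of a chord leaves a path with points on both sides of the chord, so some link of this path crosses it.

An uncrossing replaces the diagonals of a quadrilateral by two opposite edges. If $J$ contains exactly two corners, they are adjacent, so both diagonals were counted in $\operatorname{cut}_J$. Otherwise the count is unchanged. Finally, the Euclidean length of the tour strictly decreases. ∎

Part (a) of the next lemma shows that the expected distances satisfy the conditions of Kalmanson (1975). The proof uses the known connection between those conditions and sums of circular cuts (Chepoi and Fichet 1998).

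**Lemma 4 (gain from uncrossing):**

*(a) If $\sigma'$ is obtained from $\sigma$ by uncrossings, then $d(\sigma')\le d(\sigma)$. If also $\operatorname{cut}_J(\sigma')<\operatorname{cut}_J(\sigma)$, where $J$ is a cluster or the union of two adjacent clusters, then $d(\sigma')\le d(\sigma)-\kappa\gamma^2$.*

*(b) Suppose that $ab$ and $pq$ cross, that $|x_a-x_b|\le1$, and that each of $x_p,x_q$ is at least $\gamma$ from each of $x_a,x_b$. Then their uncrossing lowers $d$ by at least $\kappa\gamma^2$.*

**Proof:** (a) Let $\nu$ have density $\lambda^2e^{-\lambda(1+\ell)}$ on $0<\ell<1$ and an atom of mass $\lambda e^{-2\lambda}$ at $\ell=1$. Differentiation shows that $f(t)=\int2\min(t,\ell)\,\nu(d\ell)$. Let $J(y,\ell)$ be the set of clones with left end in $(y,y+\ell)$. Then

$$d(\sigma)=\iint\operatorname{cut}_{J(y,\ell)}(\sigma)\,dy\,\nu(d\ell).$$

By Lemma 3, uncrossing does not increase the integrand. By (4) and Lemma 1(a), the pairs $(y,\ell)$ with $J(y,\ell)=J$ have measure at least $\lambda^2e^{-2\lambda}\gamma^2/4$.

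(b) By symmetry let $x_a<x_p<x_b<x_q$, with successive differences $r,s,t\ge\gamma$ and $r+s\le1$. If the new links are $ap$ and $bq$, the gain is
$$[f(r+s)-f(r)]+[f(s+t)-f(t)]\ge\kappa\gamma.$$
If they are $pb$ and $aq$, the gain is $\int_s^{r+s}[f'(w)-f'(w+t)]\,dw$. By (1), the integrand is at least $\kappa\gamma$. ∎

**Hitting times:** Put $K=2^{16}\,16!+2$. A *short path* from $\sigma$ is a sequence of at most $K$ reversals in which every tour differs from $\sigma$ in at most 19 links. The next lemma adapts the path method of Holley and Stroock (1988) and Diaconis and Stroock (1991).

**Lemma 5 (time to reach a target):** *Let $B\subseteq\Omega$ be sets of tours, and let $H\ge0$. Take Metropolis steps at a temperature $T\ge mn^{-5/2}$, rejecting all moves out of $\Omega$. Suppose that from each $\sigma\in\Omega\setminus B$ there is a short path in $\Omega$ along which $D\le D(\sigma)+H$, ending at a tour $\phi(\sigma)$ with*
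$$D(\phi(\sigma))\le D(\sigma)-20T\log n.$$
*Then from any start in $\Omega$,*

$$P[B\text{ is not reached in }t\text{ steps}]\le\exp\bigl(n^{7/2}-\kappa t\,n^{-21}e^{-H/T}\bigr).\tag{7}$$

**Proof:** The transition matrix $P$ is reversible for the distribution $\pi\propto e^{-D/T}$ on $\Omega$. For a function $h$ vanishing on $B$, put

$$\|h\|^2=\sum_\sigma\pi(\sigma)h(\sigma)^2,\qquad\mathcal E(h)=\sum_{\{y,y'\}}\pi(y)P(y,y')\bigl(h(y)-h(y')\bigr)^2.$$

For $\sigma\notin B$, the Cauchy–Schwarz inequality gives

$$h(\sigma)^2\le2h(\phi(\sigma))^2+2K\sum\bigl(h(y)-h(y')\bigr)^2,$$

where the sum is over the steps of the path from $\sigma$. We have $\pi(\sigma)\le n^{-20}\pi(\phi(\sigma))$, and $\pi(\sigma)\le n^2e^{H/T}\pi(y)P(y,y')$ for each step. A given tour lies on the paths of at most $Cn^{19}$ tours $\sigma$. Multiplying by $\pi(\sigma)$ and summing yields

$$\|h\|^2\le Cn^{-1}\|h\|^2+Cn^{21}e^{H/T}\mathcal E(h).$$

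Thus the restriction $Q$ of $P$ to $\Omega\setminus B$ has largest eigenvalue at most $1-\kappa n^{-21}e^{-H/T}$. Since $Q$ is self-adjoint with nonnegative entries, this eigenvalue is its norm. From the start $\sigma$, the probability in (7) is $(Q^t1)(\sigma)\le\pi(\sigma)^{-1/2}\|Q\|^t$. Finally, $\pi(\sigma)\ge e^{-nm/T}/n!\ge\exp(-2n^{7/2})$. ∎

## RESULTS

We first describe the criterion outside $G$, at the boundary of $G$, and inside $G$. The last case of the following proof uses one reversal to prepare another, an idea from the theory of sorting by reversals (Hannenhalli and Pevzner 1999).

**Lemma 6 (repairing the order of the clusters):** *From every $\sigma\notin G$ there is a short path along which $D\le D(\sigma)+38\eta$ and at whose end $D\le D(\sigma)-\kappa m\gamma^2$.*

**Proof:** By Lemma 2 it suffices to find a short path along which $d\le d(\sigma)$ and at whose end $d\le d(\sigma)-\kappa\gamma^2$.

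If every cluster and every union of two adjacent clusters were contiguous in $\sigma$, then $\sigma$ would belong to $G$. So one such set $J$ has $\operatorname{cut}_J(\sigma)>2$. Its left ends lie in an interval $[z,z+1]$, where $z$ is the smallest of them.

Let $I$ be the set of clones with left end within 4 of $z$ that belong to clusters of size at least two. Each borders a small gap, so $|I|\le8$ by Lemma 1(c). As long as two links that both touch $I$ cross, uncross them. A link that does not touch I is never removed, so all but at most 16 links of $\sigma$ are retained. No tour repeats, and the process stops within $K-2$ steps at a tour $\sigma'$. By Lemma 4(a), $d$ has not increased.

*Case 1: $\sigma'$ has a chord $ab$ with $|x_a-x_b|\le1$ and an end within 2 of $z$.* Some link $pq$ crosses it. If one of $p,q$ were closer than $\gamma$ to one of $a,b$, those two clones would share a cluster by (4), and both would belong to $I$. The process would then not have stopped. Hence Lemma 4(b) applies, and one more uncrossing completes the path.

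In the remaining cases, every chord of $\sigma'$ with an end within 2 of $z$ has $d=f(1)$.

*Case 2: $\sigma'$ contains every side within $J$.* Then $\operatorname{cut}_J(\sigma')=2$, and the required gain has already been made, by Lemma 4(a).

*Case 3: $\sigma'$ lacks a side $(a,a+1)$ within $J$.* Each of $a$ and $a+1$ is then an end of a chord. Suppose that their outgoing links are both chords, or that their incoming links are both chords. The reversal of those two links creates $(a,a+1)$ and gains at least $f(1)-f(g_a)\ge\kappa$.

Otherwise each of the two clones has one chord and one side, and with a suitable orientation the tour reads

$$a\to b\to\cdots\to b'\to a+1\to a+2\to\cdots\to a-1\to a.$$

Here $ab$ and $(b',a+1)$ are chords, $b=b'$ is allowed, and indices are taken modulo $n+1$. The stretch from $a+1$ to $a-1$ avoids $a$ and $b$, and its ends lie on opposite sides of $ab$. It therefore contains a link $p\to q$ crossing $ab$. This link is a chord, so $p\ne a+1$. Uncrossing does not increase $d$ and gives

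$$a\to p\to\cdots\to a+1\to b'\to\cdots\to b\to q\to\cdots.$$

Now replace $ap$ and $(a+1,b')$ by $(a,a+1)$ and $pb'$. If $|x_p-x_a|\ge1$, this second reversal gains at least $f(1)-f(g_a)$. If not, $x_p$ is within 2 of $z$, so $d(p,q)=f(1)$. The two reversals together then replace three links with $d=f(1)$ by $(a,a+1)$ and two other links. Again the gain is at least $f(1)-f(g_a)\ge\kappa$. ∎

**Lemma 7 (stability of the order of the clusters):** *A reversal that leads out of $G$ raises $D$ by at least $\kappa m\gamma$.*

**Proof:** Orient $\sigma\in G$ from left to right, and let $u\to v$ be a link between real clones. For any real clone $w$,

$$\begin{aligned}d(u,w)&\ge d(u,v)+\kappa\gamma&&\text{if $w$ lies to the right of the cluster of $v$,}\\ d(w,v)&\ge d(u,v)+\kappa\gamma&&\text{if $w$ lies to the left of the cluster of $u$.}\end{aligned}\tag{8}$$

Indeed, $|x_u-x_v|\le1-\theta$ by Lemma 1(a). In the first case $x_w-x_u\ge|x_u-x_v|+\gamma$. This is immediate if $x_u<x_v$. Otherwise $u$ and $v$ share a cluster, and it follows from (4). The second case is symmetric.

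Now reverse the block between $u\to v$ and a later link $u'\to v'$. The result can leave $G$ only if $v$ and $u'$ are in different clusters. The change in $d$ is

$$[d(u,u')-d(u,v)]+[d(v,v')-d(u',v')].$$

The first bracket vanishes if $u=0$, and the second if $v'=0$. These cannot both occur. A bracket not involving clone 0 is at least $\kappa\gamma$ by (8). Lemma 2 completes the proof. ∎

**Lemma 8 (repairing a cluster):** *Let $\sigma\in G$, and let $A$ be a cluster that is out of order in $\sigma$. There is a short path of reversals inside $A$ that sorts $A$, never raises $D$, and lowers $D$ in total by at least $2\min\{S_i:i,i+1\in A\}$.*

**Proof:** Let $u$ precede and $v$ follow $A$ in $\sigma$. Both are real clones. By Lemma 1(a), all clones of $A\cup\{u,v\}$ contain the point $x_v$. For a given probe, let $s_-\le x_v\le s_+$ be its nearest sites on either side. The probe misses one of these clones, $k$, exactly when $s_-<x_k<s_+-1$. The clones that it misses are therefore consecutive.

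Close the path from $u$ to $v$ by the link $vu$. This gives a tour of at most seven clones, in which $vu$ is a side and is never crossed. By Lemma 3, repeated uncrossing sorts this tour. Each uncrossing is a reversal inside $A$, and none increases the contribution of any probe to $D$.

Before sorting, the path from $u$ to $v$ passes at least three times over some gap $g_i$ inside $A$. Afterward it passes once. Each probe counted by $S_i$ hybridizes to exactly those clones of $A\cup\{u,v\}$ with index at most $i$, so its contribution falls by at least 2. ∎

Lemmas 2, 6 and 8 show that every $\sigma\ne\sigma^0$ can be improved by at least $2m/n^2$. Hence $\sigma^0$ is the unique minimizer, and

$$D(\sigma)\ge D(\sigma^0)+2m/n^2\qquad(\sigma\ne\sigma^0).\tag{9}$$

**Theorem 1 (consistency of annealing):** *Under Assumptions 1–4, the following holds w.h.p. From every starting order, annealing with the schedule (2) ends at $\sigma^0$ with probability at least $1-\exp(-n^{1/4})$.*

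**Proof:** One stage has $mn^{-1/2}\le T<2mn^{-1/2}$. At this temperature $\eta/T\to0$, since $m/(n\log n)\to\infty$. Also $m\gamma^2/T\ge n^{0.06}/2$. By Lemma 6 we may apply Lemma 5 to the set of all tours, with $B=G$ and $H=38\eta$. The chain reaches $G$ during this stage except with probability $\exp(-\kappa n^4)$.

By Lemma 7, each later step leaves $G$ with probability at most $\exp(-\kappa n^{0.28})$. Until such a step occurs, the chain can be coupled to agree with the chain restricted to $G$.

The last stage has $mn^{-5/2}\le T<2mn^{-5/2}$, so $2m/n^2\ge T\sqrt n$. By Lemmas 2 and 8 we may apply Lemma 5 with $\Omega=G$, $B=\{\sigma^0\}$ and $H=0$. The restricted chain reaches $\sigma^0$ except with probability $\exp(-\kappa n^4)$. By (9), each subsequent step leaves $\sigma^0$ with probability at most $\exp(-\sqrt n)$. There are fewer than $n^{26}$ steps in all, and adding these bounds proves the theorem. ∎

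For a wide index $a$, clones $a$ and $a+1$ are clusters by themselves. Let $G_a$ be the set of orderings obtained from

$$(a+1,\dots,n,1,\dots,a)$$

by permuting clones within clusters.

**Theorem 2 (false local minima):** *Under Assumptions 1–4, w.h.p. there is a wide index $a$ such that every reversal leading out of $G_a$ raises $D$ by at least $\sqrt m$. In particular, a search started in $G_a$ that never accepts an increase does not find $\sigma^0$.*

**Proof:** A tour in $G_a$ has three special links, $0\to a+1$, $n\to1$ and $a\to0$. Call its other links ordinary. They are also links of a tour in $G$, so they satisfy (8). We first show that a reversal which leaves $G_a$ and removes an ordinary link $u\to v$ raises $d$ by at least $\kappa\gamma$.

If the other link removed is ordinary, the calculation in Lemma 7 applies unchanged.

If the other link is $n\to1$, the change is $d(n,u)+d(1,v)-f(1)-d(u,v)$. One of the first two terms equals $f(1)$, and the other is at least $d(u,v)+\kappa\gamma$ by (8).

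If the other link is $a\to0$, the change is $d(a,u)-d(u,v)$. For $v<a$, use (8). For $u>a$ with $x_u-x_a\ge1$, use Lemma 1(a). For $u>a$ with $x_u-x_a<1$, Lemma 1(b,d) gives $|x_u-x_v|\le(\beta-3\Gamma)+2\Gamma$, whereas $x_u-x_a\ge\beta$. The link $0\to a+1$ is treated symmetrically.

By Lemma 2, all these reversals raise $D$ by at least $\kappa m\gamma\ge\sqrt m$. Only two reversals remove two special links, and they replace the link $(1,n)$ by $(1,a+1)$ or $(a,n)$. It remains to find a wide $a$ with

$$\min\{D(1,a+1),\,D(a,n)\}\ge D(1,n)+\sqrt m.\tag{10}$$

Fix a library satisfying Lemma 1, with no conditioning on the probes. Clone 1, clone $n$ and the pairs $\{a,a+1\}$ for wide $a$ occupy disjoint stretches of the chromosome. Their fingerprints are therefore independent.

Now condition on the call numbers of clones 1 and $n$. The conditional means $\mu_1$ of $D(1,a+1)$ and $\mu_n$ of $D(a,n)$ do not depend on $a$. Each of $\mu_1$, $\mu_n$ and $D(1,n)$ is a sum of $m$ independent variables in $[0,1]$ with mean $f(1)$. For fixed $M$, all three lie within $M\sqrt m$ of $mf(1)$ with probability at least $1-M^{-2}$. Suppose that they do.

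Conditionally, $(D(1,a+1),D(a,n))$ is a sum of $m$ independent bounded vectors. Both variances equal $ms^2$, where $s^2=e^{-\lambda}(1-e^{-\lambda})$. The covariance is $r(m-2D(1,n))$, where $r$ is the covariance of one probe's hybridization indicators for $a$ and $a+1$. Since $|r|\le s^2$, the absolute correlation is at most $|1-2f(1)|+o(1)$, which is bounded away from 1.

By the bivariate central limit theorem, both coordinates exceed their means by $(2M+1)\sqrt m$ with probability at least some $p_M>0$, uniformly for large $n$. This event implies (10), and these events are conditionally independent for different wide $a$. So (10) fails for all wide $a$ with probability at most $M^{-2}+(1-p_M)^{n^{0.09}}$. Let $n\to\infty$ and then $M\to\infty$. ∎

Given the data, let $t(T)$ be the expected number of Metropolis steps at the fixed temperature $T$ needed to reach $\sigma^0$, maximized over starting orders.

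**Theorem 3 (the best fixed temperature):** *Under Assumptions 1–4, with $\Lambda$ as in (6), w.h.p.*

$$\exp(\kappa\Lambda)\le\inf_{T\ge0}t(T)\le n^C\exp(C\Lambda\log^3n).\tag{11}$$

*Thus the infimum is superpolynomial if $m=o((nc)^2/\log^4n)$ and polynomial if $m\ge(nc)^2\log^8n$. If $c=n^{o(1)}$ and $m=n^{\alpha+o(1)}$ with $1<\alpha<2$, it equals $\exp(n^{(2-\alpha)/4+o(1)})$.*

**Proof:** *Lower bound.* From any other tour, one step reaches $\sigma^0$ with probability at most $1/\binom n2$. So $t(T)\ge n$, and we may assume that $\Lambda\ge\log n$. Put

$$T_*=\sqrt m/\Lambda=\Lambda m/(nc)\ge\log n.$$

For $T\le T_*$, start in the set $G_a$ of Theorem 2. Each step leaves it with probability at most $e^{-\Lambda}$, so $t(T)\ge e^\Lambda$.

For $T>T_*$ we count orderings of nearly minimal cost, in the manner of Sasaki (1991). Note that $\Lambda\le(nc)^{1/4}=o(n)$. By (3), the number of odd $i$ with $g_i\le\Lambda/(nc)$ has mean asymptotic to $\Lambda/2$ and variance at most its mean. W.h.p. it is at least $\Lambda/4$. For each such $i$, the conditional mean of $D(i,i+1)$ is at most $T_*$. By Chernoff's bound, w.h.p. all these distances are at most $6T_*$.

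The pairs $\{i,i+1\}$ are disjoint. By the triangle inequality, exchanging the clones within any $k$ of them in $\sigma^0$ raises $D$ by at most $12kT_*$. Hence, simultaneously for all $T>T_*$, the stationary probability of $\sigma^0$ is at most

$$p=(1+e^{-12})^{-\Lambda/4}.$$

The stationary chain visits $\sigma^0$ by time $j$ with probability at most $(j+1)p$. Summing the complementary probabilities gives $t(T)\ge1/(2p)-1\ge\exp(\kappa\Lambda)$.

*Upper bound.* Put $\Lambda_1=\max(\Lambda,\log^{-2}n)$ and $T=\Lambda_1m/(nc)$. Then $mn^{-5/2}\le T\le mn^{-1/2}$, and $H=38\eta$ satisfies $H/T\le76\Lambda\sqrt{\log n}$.

Call a cluster *soft* if it contains a pair $i,i+1$ with $S_i<10T\log n$. For $y=10T\log n$, the right side of (5) is at most $C(\Lambda_1\log n+nc/m)$. By Markov's inequality, the number $s$ of soft clusters satisfies, w.h.p.,

$$s\le1+\Lambda_1\log^2n\le2+\Lambda\log^2n.$$

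Let $B$ consist of the tours in $G$ in which every cluster that is not soft is sorted. Lemmas 6 and 8 verify the hypothesis of Lemma 5 on the set of all tours. From any start, $B$ is therefore reached within $t_0=\lceil n^{25}e^{H/T}\rceil$ steps with probability at least $1/2$.

From $B$, Lemma 8 gives a path to $\sigma^0$ of at most $Ks$ reversals, none of which raises $D$. The chain follows it with probability at least $n^{-2Ks}$. Repeating such attempts gives $t(T)\le2(t_0+Ks)n^{2Ks}$, which proves (11). ∎

## DISCUSSION

In the model studied here, annealing in polynomial time is consistent as soon as any method is. This extends the justification given by Xiong et al. (1996) from the criterion to the kind of search used to minimize it.

The traps of Theorem 2 depend on the presence of nonoverlapping clones. Suppose instead that all clones of a fixed library overlap one another and have distinct positions. Every false ordering then has a chord between real clones of length at most 1. Lemma 3 and the calculation in Lemma 4(b), with $\gamma$ equal to the smallest gap, give a reversal that strictly lowers $d$. By the strong law of large numbers, $\sigma^0$ is almost surely the only local minimum of $D$ for all large $m$. For a long chromosome, by contrast, additional probes do not remove the traps, since Theorem 2 places no upper limit on $m$.

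The results have three limitations. First, they are asymptotic, and the exponent 25 comes from a crude count in Lemma 5. It is not a recommendation for a practical schedule. Second, the lower bound in Theorem 3 concerns the worst starting order, as does that of Jerrum (1992) for cliques. We have not determined how often a cold search from a random order is trapped, so random restarts are not ruled out. Third, the proofs use error-free hybridization and equal insert lengths. In particular, a single false negative can destroy the consecutive pattern on which Lemma 8 rests. How annealing behaves on such data remains to be determined.

## LITERATURE CITED

Alizadeh, F., R. M. Karp, L. A. Newberg and D. K. Weisser, 1995 Physical mapping of chromosomes: a combinatorial problem in molecular biology. Algorithmica 13: 52–76.

Chen, Z., D. Mikulincer, D. Reichman and A. S. Wein, 2023 Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554.

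Chepoi, V., and B. Fichet, 1998 A note on circular decomposable metrics. Geom. Dedicata 69: 237–240.

Cuticchia, A. J., J. Arnold and W. E. Timberlake, 1992 The use of simulated annealing in chromosome reconstruction experiments based on binary scoring. Genetics 132: 591–601.

Diaconis, P., and D. Stroock, 1991 Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Probab. 1: 36–61.

Doerr, B., A. Rajabi and C. Witt, 2022 Simulated annealing is a polynomial-time approximation scheme for the minimum spanning tree problem. arXiv:2204.02097.

Dyer, M., A. Frieze and S. Suen, 1995 Ordering clone libraries in computational biology. J. Comput. Biol. 2: 207–218.

Ernvall, J., J. Katajainen and M. Penttonen, 1985 NP-completeness of the Hamming salesman problem. BIT 25: 289–292.

Hajek, B., 1988 Cooling schedules for optimal annealing. Math. Oper. Res. 13: 311–329.

Hannenhalli, S., and P. A. Pevzner, 1999 Transforming cabbage into turnip: polynomial algorithm for sorting signed permutations by reversals. J. ACM 46: 1–27.

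Holley, R., and D. Stroock, 1988 Simulated annealing via Sobolev inequalities. Comm. Math. Phys. 115: 553–569.

Jerrum, M., 1992 Large cliques elude the Metropolis process. Random Structures Algorithms 3: 347–359.

Jerrum, M., and G. B. Sorkin, 1998 The Metropolis algorithm for graph bisection. Discrete Appl. Math. 82: 155–175.

Kalmanson, K., 1975 Edgeconvex circuits and the traveling salesman problem. Canad. J. Math. 27: 1000–1010.

Meer, K., 2007 Simulated annealing versus Metropolis for a TSP instance. Inform. Process. Lett. 104: 216–219.

Sasaki, G., 1991 The effect of the density of states on the Metropolis algorithm. Inform. Process. Lett. 37.

Sutton, A. M., and F. Neumann, 2012 A parameterized runtime analysis of evolutionary algorithms for the Euclidean traveling salesperson problem. Proceedings of the 26th AAAI Conference on Artificial Intelligence.

Wegener, I., 2005 Simulated annealing beats Metropolis in combinatorial optimization. Proceedings of ICALP 2005, pp. 589–601.

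Xiong, M., H. J. Chen, R. A. Prade, Y. Wang, J. Griffith, W. E. Timberlake and J. Arnold, 1996 On the consistency of a physical mapping method to reconstruct a chromosome in vitro. Genetics 142: 267–284.
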